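# A Short Proof of Kernel Behavior in Prompt-Based Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Malladi et al. (2023) showed that prompt-based fine-tuning of a wide pre-trained network exhibits kernel behavior when the loss derivative on the downstream task vanishes with width. Their proof rests on the Tensor Programs Master Theorem and on the classification of infinite-width training dynamics. We give a direct proof that computes no infinite-width limit. We regard the trained network as a function of its finitely many step sizes and use the Gaussian Poincaré inequality to show that its gradients are equicontinuous in them. The theorem then follows from the mean value theorem. One argument covers SGD, SignGD, weight sharing and general Tensor Program architectures. We also show that a normalization convention in the original proof is a necessary hypothesis.

## 1 Introduction

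A pre-trained language model can often be adapted to a new task with a prompt and a few examples. Why should a network that learned features during pre-training then behave like a linear model? Malladi et al. (2023, Theorems 5.5 and C.5) gave an answer. If the prompt already makes the loss derivative small, then fine-tuning follows its first-order Taylor expansion (*Linearization*) and leaves the gradients almost unchanged (*Fixed Features*).

Their proof treats a perceptron trained with SGD. It absorbs the small derivative into a learning-rate exponent and then invokes or adapts Theorems 3.3, 3.8 and H.32 and Proposition H.27 of Yang and Hu (2021). These results rely on the Master Theorem (Yang, 2020). SignGD and other architectures are handled by outlining the changes required.

The theorem only compares two nearby networks of the same width, so it should not be necessary to identify the limit of either. Our contributions are as follows.

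1. **We replace the limit theory with one equicontinuity lemma** (Lemma A.2). Its proof needs only the Gaussian Poincaré inequality, the norm of a Gaussian matrix, and Hölder's inequality.
2. **We deduce kernel behavior for both optimizers and all architectures at once** (Theorem A.4). The loss derivative may vanish at any rate, and non-triviality is not needed.
3. **We make the role of the assumptions explicit.** Stability enters only through two bounds on the learning rates, which we derive directly (Appendix A.4). The original proof takes normalized gradients to have order one, and we show that Fixed Features can fail without this convention (Appendix A.5).

## 2 Related Work

**Kernel view of fine-tuning.** The theorem is due to Malladi et al. (2023), and theirs is the only earlier proof we know. We keep two of their ideas: a small loss derivative acts as a small step size, and it stays small by induction. Afzal et al. (2026) obtain linearization from regularization, and Sun and Raskutti (2026) study early stopping from a non-random initialization.

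**Lazy training and smoothness.** Chizat et al. (2019) showed that training is lazy when the initial residual is small relative to the smoothness of the model. Our final step follows this principle, in normalized norms like those of Yang et al. (2023). A worst-case smoothness bound does not suffice, since in such norms the constant can grow like the square root of the width (Xu et al., 2026). We therefore vary only the step sizes. Hayou (2025) and Wen et al. (2026) also treat a trained network as a function of its learning rate, for linear and polynomial activations.

**Tensor Programs.** Unrolling training into a program is due to Yang and Hu (2021). Our Average instruction is the nonlinear outer product of Yang and Littwin (2023). Moment bounds for a fixed program are known: they follow from the master theorems, and Golikov and Yang (2022) obtain them for smooth programs through higher derivatives. Han (2024) proves related delocalization bounds by leaving out rows and columns. Agazzi et al. (2026) and Mosig García (2026) prove quantitative limits by Gaussian conditioning. We have not seen our derivation, through Schatten norms of first derivatives, elsewhere.

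## 3 Preliminaries

We use the setting of Malladi et al. (2023, Appendix C) in normalized coordinates. The architecture, data and number of steps are fixed, and asymptotic statements hold almost surely as the width $n\to\infty$.

For a vector in $\mathbb R^n$ or an $n\times n$ matrix, $\|Z\|_p^p$ is the *average* of the $p$th powers of the absolute entries. Likewise $\langle Z,Z'\rangle$ is the average of the entrywise products. We write $|\cdot|$ for the Euclidean norm. A function $\psi$ is *pseudo-Lipschitz* if $|\psi(z)-\psi(z')|\le C(1+|z|+|z'|)^C|z-z'|$ for some $C$.

### 3.1 Networks and Training

The weights are input vectors $U^i\in\mathbb R^n$, hidden matrices $W^j\in\mathbb R^{n\times n}$ and a readout $V\in\mathbb R^n$, with any multipliers absorbed. Biases and columns of input matrices count as input vectors. On an input $\xi$, the network computes a finite list of *hidden vectors*. Each has one of the forms

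$$U^i,\qquad W^jx\ \text{ or }\ W^{j\top}x,\qquad \phi(x^1,\dots,x^k),\qquad \Pi x,$$

where the arguments are earlier hidden vectors and $\Pi=\mathbf 1\mathbf 1^\top/n$. Each $\phi$ acts coordinatewise, may depend on $\xi$, and has a pseudo-Lipschitz gradient, as tanh and $\sigma$-gelu do. Weights may be reused. This is a Tensor Program with its scalars stored as constant vectors. The output is $f=V^\top h$, where $h$ is the last hidden vector.

The initial entries are independent centered Gaussians. Their standard deviation is a constant for $U^i$, a constant times $n^{-1/2}$ for $W^j$, and $\sigma_V$ for $V$. Both $\sigma_V$ and the pre-training learning rates $\eta_U,\eta_W,\eta_V$ are constant multiples of powers of $n$. Put $\rho=n\max(\sigma_V,\eta_V)$ and define

$$u=U,\qquad w=nW,\qquad v=nV/\rho,\qquad F=\langle v,h\rangle,\qquad\text{so that } f=\rho F.$$

The initial standard deviation of $v$ is then some $\sigma\le1$. Let $\theta$ collect the normalized weights $M\in\{u^i,w^j,v\}$. Let $G_M(\xi;\theta)$ be the gradient of $F$ in $M$ with respect to $\langle\cdot,\cdot\rangle$. It is a deterministic multiple of the usual gradient of $f$.

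Pre-training consists of steps $t=1-T,\dots,0$, with $T\ge1$. Fine-tuning consists of steps $t\ge1$ on examples from the downstream task $\Xi$. Write $f_t=f(\cdot\,;\theta_t)$. Every loss has a bounded second derivative in the output, and we set

$$\chi_t=\ell'(f_{t-1}(\xi_t),y_t),\qquad \chi_{\max}=\max_{(\xi,y)\in\Xi}|\ell'(f_0(\xi),y)|.$$

Both optimizers take the form

$$\Delta M_t=M_t-M_{t-1}=-\lambda_M\,c_t\,Q\big(G_M(\xi_t;\theta_{t-1})\big),\tag{1}$$

with $Q$ applied entrywise.

- **SGD.** Here $Q(z)=z$, $c_t=\chi_t$ and $(\lambda_u,\lambda_w,\lambda_v)=(\rho\eta_U/n,\ \rho\eta_W,\ n\eta_V/\rho)$.
- **SignGD.** Here $Q(z)=z/(|z|+\epsilon)$ with $\epsilon>0$ fixed, and $(\lambda_u,\lambda_w,\lambda_v)=(\eta_U,\ n\eta_W,\ n\eta_V/\rho)$. The coefficient $c_t$ is $\operatorname{sign}\chi_t$ in pre-training and $\Theta(\chi_{\max})\operatorname{sign}\chi_t$ in fine-tuning. The smoothing and the reduced rate are items (g) and (h) of Assumption C.2 in Malladi et al. (2023).

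In both cases $\lambda_v\le1$. We write $\lambda=\max_M\lambda_M$.

### 3.2 Kernel Behavior

**Definition 3.1** (Kernel Behavior; Malladi et al., 2023, Definition C.3). Fine-tuning exhibits *kernel behavior* if the following hold for every fixed $t\ge1$ and input $\xi$.

1. *Linearization:*
$$f_t(\xi)-f_{t-1}(\xi)=\rho\sum_M\langle G_M(\xi;\theta_{t-1}),\Delta M_t\rangle+o(\chi_{\max}).$$
2. *Fixed Features:* for every $M$,
$$\|G_M(\xi;\theta_t)-G_M(\xi;\theta_0)\|_2=o\Big(\max_{\xi'}\|G_M(\xi';\theta_0)\|_2\Big).$$

**Definition 3.2** (Nondegenerate Weight). A weight $M$ is *nondegenerate* at $\theta$ if $\liminf_n\|G_M(\xi;\theta)\|_2>0$ for some input $\xi$.

The original proof builds in nondegeneracy by taking normalized backward vectors and activations to be $\Theta(1)$.

## 4 Theory: Small Output Derivatives Force Kernel Behavior

Following Malladi et al. (2023), we call the task *natural* if $\chi_{\max}=o(1)$. A step with $c_t=1$ moves the hidden vectors by order $\lambda$ and the output by order $\rho\lambda$. Stability means that neither blows up.

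**Assumption 4.1** (Stable Scaling). $\lambda=O(1)$ and $\rho\lambda=O(1)$.

For example, $\mu$P has $\rho\asymp\lambda\asymp1$, and the NTK parametrization has $\rho\asymp\sqrt n$ and $\lambda\asymp1/\sqrt n$. Appendix A.4 derives these bounds from the original stability assumption.

**Theorem 4.2** (Informal version of Theorem A.4). *Under a stable parametrization, prompt-based fine-tuning on a natural task satisfies Linearization. It satisfies Fixed Features for every weight that is nondegenerate after pre-training.*

*Proof sketch.* Replace the numbers $\lambda_Mc_t$ in (1) by free variables $s$. The weights become a function $\theta(s)$ on a space whose dimension does not depend on $n$. The gradients $G_M(\xi;\theta(s))$ are bounded and equicontinuous on bounded sets of $s$. Fine-tuning changes $s$ by $O(\lambda\chi_{\max})=o(1)$, which gives Fixed Features. The segment from $\theta_{t-1}$ to $\theta_t$ lies in the same family, so the mean value theorem gives Linearization. ∎

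## 5 Conclusion

Kernel behavior on natural tasks follows from continuity of the gradients in the step sizes. The only probabilistic input is that the Gaussian matrices have bounded norm and the vectors computed in training have bounded moments. Like the original theorem, ours concerns Gaussian initialization, a fixed number of steps and the smoothed sign. It does not say which prompts make a task natural.

## A Kernel Behavior from Equicontinuity

Appendices A.1–A.3 contain the complete proof of Theorem A.4. Appendix A.4 connects its hypotheses to the original ones, and Appendix A.5 gives the degenerate example.

### A.1 Preliminaries

**Standard inequalities.** We use three textbook facts. Throughout, $2\le p<\infty$.

1. *Gaussian Poincaré inequality* (Pisier, 1986). Let $H$ be a $C^1$ function, with polynomially bounded gradient, of a standard Gaussian vector. Then $\mathbb E|H-\mathbb EH|^p\le C_p\,\mathbb E|\nabla H|^p$, where $C_p$ does not depend on the dimension.

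2. *Gaussian matrices* (Davidson and Szarek, 2001). If $A\in\mathbb R^{n\times n}$ has independent $\mathcal N(0,1/n)$ entries, then $\Pr(\|A\|_{\rm op}>2+r)\le e^{-nr^2/2}$ for $r\ge0$. So each moment of $\|A\|_{\rm op}$ is bounded in $n$, and almost surely $\|A\|_{\rm op}\le3$ for large $n$.

3. *Schatten norms* (Bhatia, 1997, Chapter IV). For matrices with $n$ rows, $\|J\|_{S_p}=\big(\frac1n\operatorname{tr}(JJ^\top)^{p/2}\big)^{1/p}$ is a norm, and it is at most $\|J\|_{\rm op}$. For square $B$, the quantity $\|BJ\|_{S_p}$ is at most both $\|B\|_{\rm op}\|J\|_{S_p}$ and $\|B\|_{S_{2p}}\|J\|_{S_{2p}}$.

Jensen's inequality gives $((JJ^\top)_{\alpha\alpha})^{p/2}\le((JJ^\top)^{p/2})_{\alpha\alpha}$. Hence the rows $J_\alpha$ of $J$ satisfy

$$\frac1n\sum_\alpha|J_\alpha|^p\le\|J\|_{S_p}^p.\tag{2}$$

**Definition A.1** (Program). Take finitely many independent standard Gaussian vectors in $\mathbb R^n$ and matrices $A$ as in Fact 2, and a parameter $s\in\mathbb R^d$. A *program* is a fixed finite list of vectors that starts with the Gaussian vectors and continues by two instructions.

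- **MatMul:** $y=Ax$ or $y=A^\top x$, for an earlier vector $x$.
- **Average:** $y_\alpha=\frac1n\sum_\beta\psi(X_\alpha,X_\beta,s)$, where $\psi$ is pseudo-Lipschitz and $X_\alpha=(x^1_\alpha,\dots,x^k_\alpha)$ lists the $\alpha$th coordinates of the earlier vectors.

A *program array* is a vector of a program, or a matrix with entries $\psi(X_\alpha,X_\beta,s)$ for such a $\psi$.

Coordinatewise maps and $\Pi$ are special cases of Average.

### A.2 Equicontinuity of Programs

**Lemma A.2** (Equicontinuity). *Let $Z(s)$ be a program array. Almost surely, the following hold simultaneously for all $p$ and all bounded sequences $s=s_n$ and $s'=s'_n$.*

*(a) $\|Z(s)\|_p=O(1)$.*

*(b) If $s-s'\to0$, then $\|Z(s)-Z(s')\|_p\to0$.*

In particular, $s$ and $s'$ may depend on the Gaussian variables.

*Proof.* It suffices to work in a ball $|s|\le R$ of integer radius. The moment estimates below depend only on polynomial bounds for each $\psi$ and its gradient. By mollification and dominated convergence at fixed $n$, we may assume in proving them that each $\psi$ is $C^1$.

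**Step 1: Moments at a fixed $s$.** Call a random variable *tame* if each of its moments is bounded uniformly in $n$ and in deterministic $s$ in the ball. Sums and products of tame variables are tame. Let $Dx$ be the Jacobian of $x$ with respect to all the underlying standard Gaussians. We show by induction along the program that

$$\|x\|_p\ \text{ and }\ \|Dx\|_{S_p}\ \text{ are tame for every }p.$$

For a Gaussian vector this is clear, since $Dx\,Dx^\top=I$.

For an Average line, $\|y\|_p$ is tame because $\psi$ grows polynomially. The chain rule gives

$$Dy=\sum_{i=1}^k\big(\operatorname{diag}(a^i)+B^i/n\big)Dx^i,$$

where $a^i_\alpha=\frac1n\sum_\beta\partial_i\psi(X_\alpha,X_\beta,s)$ and $B^i_{\alpha\beta}=\partial_{k+i}\psi(X_\alpha,X_\beta,s)$. The Frobenius norm of $B^i/n$ is $\|B^i\|_2$, so Fact 3 yields

$$\|Dy\|_{S_p}\le\sum_i\big(\|a^i\|_{2p}+\|B^i\|_2\big)\|Dx^i\|_{S_{2p}}.$$

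This is tame because $\nabla\psi$ grows polynomially.

For $y=Ax$, we have $Dy=A\,Dx+J$, where $J$ comes from differentiating $A$. The rows of $J$ have disjoint supports and length $\|x\|_2$. Thus

$$\|Dy\|_{S_p}\le\|A\|_{\rm op}\|Dx\|_{S_p}+\|x\|_2\qquad\text{and}\qquad\|y\|_2\le\|A\|_{\rm op}\|x\|_2$$

are tame. Permuting the indices $1,\dots,n$ in all the Gaussian vectors and matrices preserves their law and permutes the coordinates of $y$. All the $y_\alpha$ therefore have the same mean, which is at most $\mathbb E\|y\|_2=O(1)$ in absolute value. Fact 1 and (2) give

$$\mathbb E\|y-\mathbb Ey\|_p^p\le C_p\,\mathbb E\,\frac1n\sum_\alpha|\nabla y_\alpha|^p\le C_p\,\mathbb E\|Dy\|_{S_p}^p=O(1).$$

So $\mathbb E\|y\|_p^p=O(1)$ for every $p$. Since $\|y\|_p$ increases with $p$, it is tame. The case $y=A^\top x$ is identical.

**Step 2: Uniformity in $s$.** For a program vector $x$ and even $p$, let $H(s)=\|x(s)\|_p^p$. The vector $H\mathbf 1$ is an Average line. Its Jacobian $\mathbf 1\nabla H^\top$ has $S_4$ norm $n^{1/4}|\nabla H|$, which is tame by Step 1. Fact 1 then gives $\mathbb E|H-\mathbb EH|^q=O(n^{-q/4})$ for every $q\ge2$. Hence there is a constant $C$ such that $\Pr(H(s)>C)$ decays faster than every power of $n$, uniformly in $s$.

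Almost surely, for large $n$, all Gaussian entries are at most $n$ in absolute value. On that event, induction along the program shows that every coordinate, and hence $H$, is bounded by $n^K$ and is $n^K$-Lipschitz in $s$, for some constant $K$. The ball has an $n^{-K}$-net of polynomial size. A union bound and the Borel–Cantelli lemma give $\sup_{|s|\le R}H(s)\le C+1$ for large $n$. This proves (a) for vectors, and polynomial growth extends it to matrices.

**Step 3: Continuity.** By (a) and the inequality $\|z\|_p^p\le\|z\|_2\|z\|_{2p-2}^{p-1}$, statement (b) for $p=2$ implies it for all $p$. Now induct along the program. MatMul preserves (b) because $\|A\|_{\rm op}\le3$. For a matrix $Z_{\alpha\beta}=\psi(X_\alpha,X_\beta,s)$, the pseudo-Lipschitz bound, Cauchy–Schwarz and (a) give

$$\|Z(s)-Z(s')\|_2=O\Big(|s-s'|+\sum_i\|x^i(s)-x^i(s')\|_4\Big)=o(1).$$

Averaging over $\beta$ does not increase this norm, so Average preserves (b) too. ∎

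### A.3 Fine-Tuning on a Natural Task

Call weights $\theta(s)$ *programmable* if every $u^i$ and $v$ is a program vector, and every $W^j$ equals its initial value plus $Z^j/n$ for a program matrix $Z^j$. The initial weights are programmable, with $\sigma$ as a parameter.

**Lemma A.3** (Training Is a Program). *If $\theta(s)$ is programmable, then for each input the hidden vectors and the gradients $G_M$ are program arrays. Consequently, the weights $M-s_MQ(G_M)$ are programmable, with new parameters $s_M$.*

*Proof.* For a program matrix $Z$, both $Zx/n$ and $Z^\top x/n$ are Average lines. So the forward pass is a program.

Write $dy=n\,\partial F/\partial y$ for a hidden vector $y$. Backpropagation starts at $dh=v$ and sums terms of the forms $W^\top dy$, $W\,dy$, $\partial_i\phi\odot dy$ and $\Pi\,dy$. So it is also a program.

Finally, $G_v=h$, and $G_u$ is the sum of $dy$ over the lines $y=U$. The matrix $G_w$ is the sum of $dy\,x^\top$ over the lines $y=Wx$ and of $x\,dy^\top$ over the lines $y=W^\top x$. The last claim holds because $Q$ is Lipschitz. ∎

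**Theorem A.4.** *Suppose that Assumption 4.1 holds and $\chi_{\max}=o(1)$. For either optimizer and every fixed $t\ge1$ and $\xi$, Linearization holds and*

$$\|G_M(\xi;\theta_t)-G_M(\xi;\theta_0)\|_2=o(1)\quad\text{for every }M.\tag{3}$$

*In particular, Fixed Features holds for every $M$ that is nondegenerate at $\theta_0$.*

*Proof.* Fix a last step, and a finite set of inputs containing $\xi$ and all training inputs up to that step. Let $\theta(s)$ be the result of running (1) from initialization to that step, with a free variable $s_{M,t}$ in place of each $\lambda_Mc_t$. Include $\sigma$ as one more coordinate of $s$. By Lemma A.3, Lemma A.2 applies to $v$, $h$ and every $G_M$ at $\theta(s)$, for all these inputs.

Let $s^t$ contain $\sigma$, the true coefficients up to step $t$, and zeros afterwards. Then $\theta(s^t)=\theta_t$. Moreover, $\theta$ maps the segment from $s^{t-1}$ to $s^t$ onto the segment from $\theta_{t-1}$ to $\theta_t$.

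**Pre-training.** Let $t\le0$ and suppose $s^{t-1}$ is bounded. Then $|F|\le\|v\|_2\|h\|_2=O(1)$ at $\theta_{t-1}$. Since $\ell''$ is bounded, $c_t=O(1+\rho)$, and so $\lambda c_t=O(1)$. By induction, $s^0$ is bounded.

**Fine-tuning.** We show by induction on $t\ge0$ that, on the chosen inputs,

$$s^t-s^0=O(\lambda\chi_{\max})=o(1),\qquad f_t-f_0=O(\chi_{\max}).\tag{4}$$

This is trivial for $t=0$. Given (4) at $t-1$,

$$|\chi_t|\le\chi_{\max}+\sup|\ell''|\cdot|f_{t-1}(\xi_t)-f_0(\xi_t)|=O(\chi_{\max}).$$

Thus $c_t=O(\chi_{\max})$ for either optimizer, which gives the first part of (4). Lemma A.2(a) then gives $\|\Delta M_t\|_2=O(\lambda\chi_{\max})$. For each chosen input $\zeta$, the mean value theorem provides $\bar s$ between $s^{t-1}$ and $s^t$ with

$$f_t(\zeta)-f_{t-1}(\zeta)=\rho\sum_M\langle G_M(\zeta;\theta(\bar s)),\Delta M_t\rangle.\tag{5}$$

By Lemma A.2(a), this is $O(\rho\lambda\chi_{\max})=O(\chi_{\max})$, which completes the induction.

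By Lemma A.2(b), replacing $\bar s$ with $s^{t-1}$ changes (5) by $o(\rho\lambda\chi_{\max})=o(\chi_{\max})$. This is Linearization. Lemma A.2(b) applied to $s^t$ and $s^0$ gives (3). ∎

**Remark A.5** (Several Outputs and Minibatches). Let $\chi_t$ be the vector of output derivatives and $G_M^{(j)}$ the corresponding gradients. In (1), use $|\chi_t|$ in place of $\chi_t$ and $\sum_ja_jG^{(j)}_M$ in place of $G_M$, where $a=\chi_t/|\chi_t|$, or $a=0$ if $\chi_t=0$. Append these bounded vectors $a$ to $s$, and give them their true values in every $s^t$. The proof then applies to each output.

### A.4 From Stability to the Learning-Rate Bounds

Items (c) and (d) of Assumption C.2 in Malladi et al. (2023) require hidden vectors and outputs to remain $O(1)$ under every training scheme. We need this for a single extra step. Let $\theta^c$ be the result of one step (1) from $\theta$, on an input $\xi$ and with coefficient $c$. For SGD this is a step on a linear loss of slope $c$. For SignGD it is a step with the rate scaled as in item (h).

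We read stability as uniform in the size of this step. That is, training is *stable at $\theta$* if, for each $\xi$ and each hidden vector $y$,

$$\sup_{0\le c\le1}\|y(\xi;\theta^c)\|_2=O(1),\qquad\sup_{0\le c\le1}|f(\xi;\theta^c)-f(\xi;\theta)|=O(1).\tag{6}$$

**Lemma A.6.** *Let $\theta=\theta(s)$ be programmable with $s$ bounded. If training is stable at $\theta$ and every weight is nondegenerate there, then Assumption 4.1 holds.*

*Proof.* Each $\langle G_M,Q(G_M)\rangle$ is nonnegative, and it is $\Omega(1)$ whenever $\|G_M\|_2$ is. For the smoothed sign, this follows from Lemma A.2(a) and the Cauchy–Schwarz bound

$$\|G\|_2^4\le\langle G,Q(G)\rangle\big(\|G\|_3^3+\epsilon\|G\|_2^2\big).$$

All the scales are powers of $n$ up to constants, so each is either bounded or tends to infinity.

**Hidden vectors.** Suppose $\mu=\max_{M\ne v}\lambda_M\to\infty$. Choose $\xi$ witnessing nondegeneracy of a weight that attains this maximum, and put $D_M=(\lambda_M/\mu)Q(G_M)$. For the lines $y=U$, $y=Wx$ and $y=W^\top x$, let $e_y$ be $D_u$, $D_wx/n$ and $D_w^\top x/n$, respectively. The gradient formulas in Lemma A.3 give

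$$\sum_y\langle dy,e_y\rangle=\sum_{M\ne v}\langle G_M,D_M\rangle=\Omega(1).$$

Since $\|dy\|_2=O(1)$, there is a first line $y^*$ with $\kappa=\limsup_n\|e_{y^*}\|_2>0$.

Take $c=a/\mu$ for a constant $a>0$, and mark values after the step with primes. The new weights are programmable with bounded parameters. So the new hidden vectors have bounded $p$-norms, and $\|W'\|_{\rm op}=O(1)$. A line $y=U$ changes by $-ae_y$. A line $y=Wx$ changes by $W'(x'-x)-ae_y$, and likewise for transposes. The lines $\phi$ and $\Pi$ preserve $o(1)$ differences, as in Step 3 of Lemma A.2.

By induction, every line before $y^*$ changes by $o(1)$, and $y^*$ changes by $-ae_{y^*}+o(1)$. Then (6) bounds $a\kappa$ independently of $a$, a contradiction. Since $\lambda_v\le1$, we conclude that $\lambda=O(1)$.

**Output.** Suppose $\rho\lambda\to\infty$. Choose $\xi$ witnessing nondegeneracy of a weight with $\lambda_M=\lambda$, and take $c=(\rho\lambda)^{-1/2}\to0$. The mean value theorem and Lemma A.2(b) give

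$$f(\xi;\theta)-f(\xi;\theta^c)=\rho c\sum_M\lambda_M\big(\langle G_M,Q(G_M)\rangle+o(1)\big)=\Omega\big(\sqrt{\rho\lambda}\big).$$

This contradicts (6). ∎

**Corollary A.7** (Theorem C.5 of Malladi et al., 2023). *Suppose that, throughout pre-training, training is stable and every weight is nondegenerate. At initialization, nondegeneracy is understood with the readout rescaled to $v/\sigma$. Then fine-tuning on a natural task exhibits kernel behavior.*

*Proof.* By Theorem A.4, it suffices to verify Assumption 4.1. If $\sigma=\Theta(1)$, apply Lemma A.6 at initialization.

If $\sigma\to0$, run the hidden-vector part of its proof at initialization with readout $v/\sigma$, rates $\sigma\lambda_M$ and the map $z\mapsto Q(\sigma z)/\sigma$. These describe the same updates of the weights $M\ne v$. The map is $z$ or $z/(|\sigma z|+\epsilon)$, so it is pseudo-Lipschitz in $(z,\sigma)$ and at least as large as $Q$ in absolute value. We obtain $\sigma\lambda_M=O(1)$ for $M\ne v$. The weights after the first step are therefore programmable with bounded parameters, and Lemma A.6 applies there. ∎

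If the pre-trained weights are assumed to be programmable with bounded parameters, Lemma A.6 applies directly at $\theta_0$, and nondegeneracy is needed only there.

**Remark A.8** (Perceptrons). For perceptrons trained with SGD, Assumption 4.1 needs neither nondegeneracy nor the uniformity in (6). It follows from the stability criterion that the original proof also uses.

Let layer $l$ have multiplier $n^{-a_l}$ and initial variance $n^{-2b_l}$, and let the learning rate be $\eta n^{-\gamma}$. Write $a=a_{L+1}$ and $b=b_{L+1}$, and put

$$m=\min(a+b,\,2a+\gamma),\qquad r=m+\gamma-1+\min_{l\le L}\,(2a_l+\mathbb I[l=1]).$$

For tanh, or $\sigma$-gelu with small smoothing parameter, Theorem 3.3 of Yang and Hu (2021) shows that stability forces the initial scales of Section 3.1, together with $r\ge0$, $2a+\gamma\ge1$ and $a+b+r\ge1$. In our notation,

$$\rho\asymp n^{1-m},\qquad\max_{M\ne v}\lambda_M\asymp n^{-r},\qquad\rho\lambda_v\asymp n^{1-2a-\gamma}.$$

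The three inequalities imply $m+r\ge1$, and Assumption 4.1 follows.

### A.5 Fixed Features Needs Nondegeneracy: An Example

Let $f(\xi)=\langle v,\phi(u\xi)\rangle$, with $\phi=\tanh$ and $\xi\in[-1,1]$. Initialize $u=g$ and $v=n^{-2}g'$, where $g$ and $g'$ are independent standard Gaussian vectors. Use SGD with $\rho=\lambda_v=1$ and $\lambda_u=1/n$. This parametrization is stable and non-trivial. Below, $\phi$ and $\phi'$ are evaluated at $g$, products are coordinatewise, and errors are measured in $\|\cdot\|_2$.

**Pre-training.** Take three steps at $\xi=1$, on linear losses of slopes $-1$, $-1$ and $2$. After two steps, $v=2\phi+O(n^{-2})$ and $u=g+\phi\phi'/n+O(n^{-3})$. The third step cancels the leading term of $v$ and leaves

$$v_0=-2\phi\,(\phi')^2/n+O(n^{-2}),\qquad u_0=g+O(1/n).$$

Hence $f_0(1)=-(\kappa+o(1))/n$, where $\kappa=2\,\mathbb E[\phi(g_1)^2\phi'(g_1)^2]>0$.

**Fine-tuning.** The task $\Xi=\{(1,0)\}$ with loss $\frac12(f-y)^2$ is natural, because $\chi_1=f_0(1)\to0$. One step changes $v$ by $\kappa\phi/n+o(1/n)$ and $u$ by $O(n^{-3})$. Since $G_u(\xi)=\xi\,v\odot\phi'(u\xi)$,

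$$G_u(1;\theta_1)-G_u(1;\theta_0)=\kappa\,\phi\phi'/n+o(1/n),\qquad\max_{\xi}\|G_u(\xi;\theta_0)\|_2\le\|v_0\|_2=O(1/n).$$

The relative change does not vanish, so Fixed Features fails for $u$. The convention that normalized gradients have order one therefore cannot be dropped from the original theorem. Linearization and (3) still hold, by Theorem A.4.
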